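# A Separation Principle for the Online Control of Distributionally Uncertain Dynamic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the optimal regret of online, one-stage control when both the drift of a nonlinear system and the distribution of its disturbances are unknown. The loss is any jointly convex, Lipschitz function of input and state, and the disturbances need not have a density. Guarantees based on an ambiguity set around a fitted model grow linearly with the identification error. We show that this is avoidable: up to logarithmic factors, the worst-case regret of learning drift and distribution together is the sum of the worst-case regrets of learning each when the other is known. The bound holds in closed loop, with high probability and without excitation. For scalar systems, it is tight for every class of drifts. With $p$ unknown drift parameters, the regret over $T$ steps is $\tilde O(\sqrt T+p)$. It falls to $\tilde O(p)$ for strongly convex input costs, where Wasserstein-robust control around least squares can incur $\Omega(\sqrt{pT})$. An unknown input gain with $q$ parameters adds an unavoidable term of order $\sqrt{qT}$.

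## I. Introduction

A controller that minimizes the expected loss of an uncertain system has to learn the nominal dynamics and the distribution of the disturbances. The two tasks are coupled, because disturbances are seen only as residuals of a model. The usual remedy is to fit a model, place an ambiguity set around its residuals, and enlarge the radius by the identification error. This error then enters the regret at first order. For a non-smooth loss the price looks unavoidable, since missing a kink by $\delta$ costs a multiple of $\delta$. We show that it can be avoided, because any feature of the disturbances that makes a model error costly also makes it easy to detect.

*Literature Review.* Our starting point is the work of Li, Fooladivanda and Martínez [1], who carry Wasserstein distributionally robust optimization [2] over to unknown control-affine systems. Their instantaneous regret bound contains optimization errors and a multiple of the ambiguity radius, which is linear in a bound on the parameter error. Kannan, Bayraksan and Luedtke [3] treat general regression models. Their rates are also of first order, and they remark that squared rates may be possible for smooth, unconstrained problems.

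The faster rates known to us rely on extra regularity. The logarithm laws of self-tuning regulators [4], [5] concern quadratic losses. Orthogonal learning [6] uses derivatives of the risk, and fast rates in contextual optimization [7] use margin conditions. Bounds for nonlinear online control [8], [9], which have different benchmarks, grow as $\sqrt T$ times a power of the model dimension. The reduction from decisions to regression in [10] likewise takes the square root of the estimation error. Finally, residuals are known to be biased by the method of fitting [11], and adaptive estimation [12], [13] chooses the fitting criterion from data when the disturbances have a regular density.

*Statement of Contributions.* We determine the regret of the optimal control problem of [1], up to logarithmic factors, with no regularity condition on the disturbance distribution. For a known input gain, Theorem V.1 gives
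$$\sum_{t\le T}R_t=\tilde O\big(1+\min\{\sqrt T,\,1/\mu\}+\Gamma(\mathcal F)\big).$$
Here $\mu\ge0$ is the strong convexity of the input cost and $\Gamma(\mathcal F)$ measures the size of the drift class. Theorem VI.1 shows that the term in $\mu$ is necessary when the drift is known, and that $\Gamma(\mathcal F)$ is necessary when the distribution is known. The table omits logarithms. Its second column is $T$ times the optimal root-mean-square identification error.

| Drift class | First-order bound | This work, $\mu=0$ | This work, fixed $\mu>0$ |
|---|---|---|---|
| $p$ parameters | $\sqrt{pT}$ | $\sqrt T+p$ | $p$ |
| $s$-Hölder in $k$ variables, $s\ge k/2$ | $T^{\frac{s+k}{2s+k}}$ | $\sqrt T$ | $T^{\frac{k}{2s+k}}$ |
| $s$-Hölder in $k$ variables, $s<k/2$ | $T^{\frac{s+k}{2s+k}}$ | $T^{1-s/k}$ | $T^{1-s/k}$ |

Theorem V.2 covers unknown gains. We also show that uncertainty in the gain must be paid for at first order, and that the same holds for the drift in the resource allocation problem of [1]. Unlike [1], we bound the sum of the instantaneous regrets, and we solve the subproblems exactly rather than by one gradient step.

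The new ingredients are the three results of Section IV and the design of the identification loss in Section V. We borrow chaining forecasters [14], [15], the use of regret bounds to prove martingale inequalities [16], and barycentric spanners [17]. For unknown gains we use log-determinant exploration [18] and input centering [19]. The lower bound adapts the covering argument of [20] to a gapped dimension in the spirit of [21].

## II. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb B_r$ for the closed ball of radius $r$ about the origin of $\mathbb R^n$. The horizon $T\ge2$ and the confidence parameter $\beta\in(0,1/2]$ are fixed. The letters $c,C$ denote positive absolute constants. The letter $\Lambda\ge1$ denotes a deterministic quantity bounded by a universal polynomial in $n$, $m$ and $\log(T/\beta)$. All three may change between occurrences, and $\tilde O$ hides a factor $\Lambda$. Classes and selections are assumed to be suitably measurable.

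## III. Problem Statement, Motivation, and Model Complexity

At time $t$, the controller observes a signal $z_t$ and applies an input $u_t\in\mathcal U\subset\mathbb R^m$. It then observes
$$x_{t+1}=f^\star(z_t)+B^\star(z_t)u_t+w_t\in\mathbb R^n. \tag{1}$$
The signal may depend on the past in any way, and $z_t=(t,x_t)$ gives the systems of [1]. For a known loss $\ell$, we would like to solve
$$\min_{u\in\mathcal U}\;J_t(u):=\mathbb E_{w\sim\mathbb Q}\big[\ell\big(u,\,f^\star(z_t)+B^\star(z_t)u+w\big)\big]. \tag{P}$$
The instantaneous regret is $R_t:=J_t(u_t)-\min_{\mathcal U}J_t$. Without excitation it cannot be small at all times, since $z_t$ may enter an unexplored region. We therefore study its sum.

**Assumption III.1 (Independent and stationary disturbances).** Each $w_t$ has the same unknown distribution $\mathbb Q$ on $\mathbb B_1$. It is independent of the history up to and including $(z_t,u_t)$.

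**Assumption III.2 (Model classes).** There are known classes with $f^\star\in\mathcal F$ and $B^\star\in\mathcal B$. Their members take values of norm at most one.

**Assumption III.3 (Jointly convex, Lipschitz loss).** The set $\mathcal U$ is a compact convex subset of the unit ball with nonempty interior. On $\mathcal U\times\mathbb R^n$,
$$|\ell(u,x)-\ell(u',x')|\le\|u-u'\|+\|x-x'\|,$$
and $\ell(u,x)-\frac\mu2\|u\|^2$ is jointly convex for some $\mu\ge0$.

**Remark III.1 (On the normalization).** These assumptions give $R_t\le4$. Other bounds reduce to them by rescaling. The $\sigma$-sub-Gaussian disturbances of [1] can be truncated at radius $C\sigma\sqrt{n+\log(T/\beta)}$. This leaves the trajectory unchanged with probability $1-\beta$ and changes each $J_t$ by at most $\sigma/T$. For fixed $\sigma$, our upper bounds therefore persist with a larger $\Lambda$.

**Example 1 (Optimal control under uncertainty).** Problem 1 of [1] has the loss $\ell_1(u)+\ell_2(x)$ with convex summands. Its model case, before smoothing, is $\frac12\|u\|^2+\|x\|$, for which $\mu=1$.

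**Example 2 (Planning against an uncertain demand).** Let $B^\star=0$, and let $x_{t+1}$ be a demand with covariates $z_t$. Newsvendor losses are jointly convex and Lipschitz. So are the costs of two-stage linear programs with complete recourse and the demand in the right-hand side.

### A. Complexity of a model class

**Definition III.1 (Covers and complexity).** A *predictor* assigns a value of norm at most one to each finite sequence $(z_1,\dots,z_t)$. A set of predictors is an *$r$-cover* of $\mathcal F$ if, for every $f\in\mathcal F$ and every $z_1,\dots,z_T$, one of them is within $r$ of $f(z_t)$ for all $t\le T$. Let $H_{\mathcal F}(r)\in[0,\infty]$ be the logarithm of the least size of an $r$-cover, and set
$$\Gamma(\mathcal F):=\sup_{0<r\le1}\;\min\Big\{H_{\mathcal F}(r),\;r\sqrt{TH_{\mathcal F}(r)},\;rT\Big\}.$$
The same definitions apply to $\mathcal B$.

A net in the uniform norm is a cover. If $\mathcal F$ lies in an affine space of dimension $p$, as in [1], then $H_{\mathcal F}(r)\le p\log(5/r)$ and $\Gamma(\mathcal F)\le p\log(5T)$. A ball of $s$-Hölder functions on $[0,1]^k$ has $H_{\mathcal F}(r)=O(r^{-k/s})$, and hence
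$$\Gamma(\mathcal F)=O\big(T^{\max\{k/(2s+k),\;1-s/k\}}\big).$$

## IV. A Data-Driven Problem Reformulation

This section replaces (P) by quantities that can be learned. All proofs are collected in the Appendix. Let
$$G(u,a):=\mathbb E_{w\sim\mathbb Q}[\ell(u,a+w)].$$
For a continuous function $F$ on $\mathcal U\times\mathbb R^n$ and $d\in\mathbb B_{20}$, define the largest second difference
$$\omega_F(d):=\max_{u\in\mathcal U,\;a\in\mathbb B_{20}}\big\{F(u,a+d)-2F(u,a)+F(u,a-d)\big\}.$$
The radii are simply large enough to contain the points used later. The first lemma says that acting optimally for a drift that is wrong by $d$ costs at most $\omega_F(d)$.

**Lemma IV.1 (Cost of a drift error).** Let $F$ be jointly convex, let $A:\mathcal U\to\mathbb B_{20}$ be affine, and put $V_d(u):=F(u,A(u)+d)$. For every distribution $P$ on $\mathcal U$ with mean $\bar u$, every $u^\circ\in\mathcal U$ and every $d\in\mathbb B_{20}$,
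$$\mathbb E_P[V_d]-V_d(u^\circ)\le\omega_F(d)+2\Big(\mathbb E_P[V_0]-V_0\big(\tfrac{\bar u+u^\circ}2\big)\Big).$$

The maximizer in $\omega_F(d)$ depends on the unknown error $d$. We show next that one fixed average serves for all $d$. For a distribution $\lambda$ on $\mathcal U\times\mathbb B_{40}\times\mathbb B_1$, define
$$h_{F,\lambda}(d):=\int\big[F(u,a+d)-F(u,a)-\langle\xi,d\rangle\big]\,\lambda(\mathrm du,\mathrm da,\mathrm d\xi).$$

**Lemma IV.2 (One test detects every costly error).** Let $F$ be continuous, and convex and 1-Lipschitz in $a$. Put $K:=32n^3\lceil\log_2(80T)\rceil$. There is a distribution $\lambda$ such that
$$\omega_F(d)\le K\big(h_{F,\lambda}(d)+2/T\big)\qquad\text{for all }d\in\mathbb B_{20}.$$

It remains to learn $G$ from $N\le T$ transitions. For a model $(f,B)$, let $\tilde r_t(f,B)$ be the residual $x_{t+1}-f(z_t)-B(z_t)u_t$ minus its average over $t\le N$. Define
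$$\hat G(u,a):=\inf_{f\in\mathcal F,\;B\in\mathcal B}\;\frac1N\sum_{t=1}^N\Big[\ell\big(u,a+\tilde r_t(f,B)\big)+\tfrac12\|\tilde r_t(f,B)\|^2\Big]. \tag{2}$$
Each $(u,a)$ uses its own most favorable model. The reason is that a wrong model spreads the residuals, which raises a convex loss on average.

Let $G^{\rm or}$ be the average in (2) at the true model, and let $\bar w:=\frac1N\sum_{t\le N}w_t$. Because of the centering, the natural target is the shifted function $\bar G(u,a):=G(u,a-\bar w)$.

**Theorem IV.1 (Probabilistic guarantee of the learned objective).** Let Assumptions III.1–III.3 hold. There are deterministic numbers $\nu,\epsilon$ with
$$\frac1N\le\nu^2\le\frac\Lambda N,\qquad \nu^2\le\epsilon\le\frac\Lambda N\big(1+\Gamma(\mathcal F)+\Gamma(\mathcal B)\big),$$
such that, under any controller, the following hold with probability at least $1-\beta$. First, $\|\bar w-\mathbb Ew\|\le\nu$. Second, on $\mathcal U\times\mathbb B_{60}$ we have $0\le G^{\rm or}-\hat G\le\epsilon$ and
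$$\big|(\hat G-\bar G)(u,a)-(\hat G-\bar G)(u',a')\big|\le\epsilon+\nu\big(\|u-u'\|+\|a-a'\|\big). \tag{3}$$

Thus, with $p$ parameters, (2) reproduces the sample average over the true centered disturbances within $\tilde O(p/N)$. The identification error is in general of order $\sqrt{p/N}$.

## V. Online Algorithms

The controller works in epochs $N<t\le\min\{2N,T\}$, for $N=1,2,4,\dots$ We first suppose that the gain is known, so that $\mathcal B=\{B^\star\}$.

**Step 1: (Design of an identification loss)** At the start of an epoch, form $\hat G$ from the first $N$ transitions. Choose $\lambda$ to solve
$$\min_\lambda\;\max_{d\in\mathbb B_{20}}\Big\{K^{-1}\omega_{\hat G}(d)-h_{\hat G,\lambda}(d)-\tfrac1{16}\|d\|^2\Big\}. \tag{4}$$
A minimizer exists by weak compactness. Define
$$L(y):=\int\big[\ell(u,a+y)-\langle\xi,y\rangle\big]\,\lambda(\mathrm du,\mathrm da,\mathrm d\xi)+\tfrac12\|y\|^2. \tag{5}$$

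**Step 2: (Online identification)** We identify the drift with $L$ in place of the squared error.

**Lemma V.1 (Forecaster).** Let $L-\frac12\|\cdot\|^2$ be convex and 3-Lipschitz. Consider any sequence of at most $T$ triples $(z_t,v_t,y_t)$ with $v_t\in\mathcal U$ and $y_t\in\mathbb B_5$. There is a deterministic rule that computes $\hat a_t\in\mathbb B_{15}$ from $(z_t,v_t)$ and the earlier triples, continuously in $v_t$, such that
$$\sum_tL(y_t-\hat a_t)\le\sum_tL\big(y_t-f(z_t)-B(z_t)v_t-b\big)+\Lambda\big(1+\Gamma(\mathcal F)+\Gamma(\mathcal B)\big)$$
for all $f\in\mathcal F$, $B\in\mathcal B$ and $b\in\mathbb B_4$.

In each epoch we run a new copy of this rule with targets $y_t=x_{t+1}-B^\star(z_t)u_t$ and gain class $\{0\}$, so that $v_t$ plays no role.

**Step 3: (Control)** Apply
$$u_t\in\operatorname*{argmin}_{u\in\mathcal U}\;\hat G\big(u,\;\hat a_t+B^\star(z_t)u\big). \tag{6}$$

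**Theorem V.1 (Probabilistic regret bound).** Let Assumptions III.1–III.3 hold, and let $B^\star$ be known. With probability at least $1-\beta$, Steps 1–3 achieve
$$\sum_{t=1}^TR_t\le\Lambda\Big(1+\min\{\sqrt T,\,1/\mu\}+\Gamma(\mathcal F)\Big).$$

The controller uses neither $\mu$ nor $\beta$. For the loss $\frac12\|u\|^2+\|x\|$ and $p\ge1$ parameters, its regret is $\tilde O(p)$ for every $\mathbb Q$, including discrete and singular ones.

**Step 4: (Exploration of an unknown gain)** For a general class $\mathcal B$, fix $\rho\in[T^{-1/2},1]$ with $H_{\mathcal B}(\rho)\le T\rho^2$. We now draw $u_t$ from a distribution $P_t$ with mean $\bar u_t$, and write $\tilde u_t:=u_t-\bar u_t$. Step 1 is unchanged, and the rest is modified as follows.

1. The gain estimate $\hat B_t$ is the exponentially weighted average of a smallest $\rho$-cover of $\mathcal B$, under the past losses $B\mapsto\|x_{j+1}-B\tilde u_j\|^2$.
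2. The forecaster uses both classes, with $v_t=\bar u_t$ and $y_t=x_{t+1}-\hat B_t\tilde u_t$. Let $\hat a_t(v)$ be its output for a candidate $v_t=v$.
3. The distribution $P_t$ has mean $\bar u_t$ and solves
$$\min_P\;\mathbb E_{u\sim P}\Big[\hat G\big(u,\;\hat a_t(\bar u_t)+\hat B_t(u-\bar u_t)\big)\Big]-\rho\log\det\operatorname{Cov}(P). \tag{7}$$

The minimum in (7) is over all distributions on $\mathcal U$, so the last item is a fixed-point condition on $\bar u_t$.

**Theorem V.2 (Regret bound with an unknown gain).** Let Assumptions III.1–III.3 hold. The pair $(\bar u_t,P_t)$ exists at each time, and with probability at least $1-\beta$,
$$\sum_{t=1}^TR_t\le\Lambda\big(T\rho+\Gamma(\mathcal F)\big).$$
In particular, $p$ drift parameters and $q\ge1$ gain parameters give regret $\tilde O(p+\sqrt{qT})$.

**Online Procedure:** Algorithm 1 summarizes the controller.

> **Algorithm 1**
> 1. Apply any $u_1\in\mathcal U$ and set $N=1$.
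> 2. Form $\hat G$ by (2) and $L$ by (4)–(5). Restart the forecaster.
> 3. For $N<t\le\min\{2N,T\}$, observe $z_t$ and choose $u_t$ by (6), or by (7) if the gain is unknown. Observe $x_{t+1}$ and update the estimates.
> 4. Double $N$. If $N<T$, return to line 2.

**Remark V.1 (Computation).** Suppose that the gain is known and that $\mathcal F$ is convex and finite-dimensional. Then (2) and (6) form one convex program in the input and the parameters, and the methods of [23] can serve as the forecaster. Problem (4) is solved only $O(\log T)$ times. On a grid of mesh $1/T$ it is a linear program of size $T^{O(n+m)}$. We do not claim an efficient method for large $n+m$.

**Remark V.2 (Instantaneous regret).** Suppose that the gain is known and that the $z_t$ are i.i.d. and independent of the past. Average the $T$ feedback laws $z_t\mapsto u_t$. By convexity, the expected regret of this average at a fresh signal is at most $\frac1T\mathbb E\sum_tR_t$. With $p\ge1$ parameters this is $\tilde O(T^{-1/2}+p/T)$, and it is $\tilde O(p/T)$ for fixed $\mu>0$.

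## VI. Performance Limits

In this section $n=m=1$ and $\mathcal U=[-1,1]$. The signals form a deterministic sequence, revealed one term at a time. Controllers may be randomized.

### A. Optimality for every drift class

**Theorem VI.1 (Matching lower bounds).** Let $B^\star=1$ and $\ell(u,x)=\frac\mu2u^2+|x|$ with $0\le\mu\le1/4$. Let $\mathcal F$ be any nonempty class with values in $[-1/2,1/2]$. For every controller, each of the following holds for some $f^\star\in\mathcal F$, some signal sequence and some zero-mean $\mathbb Q$ on $[-1,1]$.

(a) $\mathbb E\sum_tR_t\ge c\min\{\sqrt T,1/\mu\}$, even if the controller knows $f^\star$.

(b) $\mathbb E\sum_tR_t\ge c\,\Gamma(\mathcal F)/\log T-C$, even if the controller knows $\mathbb Q$.

Together with Theorem V.1, this is the separation principle stated in the abstract.

### B. Where first-order regret occurs

**Proposition VI.1 (Robust control around least squares).** Let $B^\star=1$, $\ell(u,x)=\frac12u^2+|x|$ and $T\ge8p$. Consider a controller that fits the drift by least squares and adds the past residuals to the predicted state. It minimizes the worst-case loss over a 1-Wasserstein ball around the resulting empirical distribution, with any radius that does not depend on $u$. There is a system with $p$ parameters on which $\mathbb E\sum_tR_t\ge c\sqrt{pT}-C$.

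**Proposition VI.2 (Unknown gains and resource allocation).** Let $z_t$ cycle through $q\le T$ points, and let $\rho=c_0\sqrt{q/T}$ for a small absolute constant $c_0$. In each case below, every controller has $\mathbb E\sum_tR_t\ge c\sqrt{qT}$ for some choice of the $q$ signs and a known $\mathbb Q$.

(a) $\ell(u,x)=x$, $f^\star=0$ and $B^\star(z)=\pm\rho$.

(b) $\ell(u,x)=\max\{0,1-ux\}$, $B^\star=0$ and $f^\star(z)=\pm\rho$.

Part (a) shows that the gain term of Theorem V.2 is necessary. The loss in (b) is that of Problem 2 in [1]. It is convex in each argument, so joint convexity cannot be weakened to separate convexity.

## VII. Conclusions

For jointly convex losses, an unknown drift and an unknown disturbance distribution contribute additively to the optimal regret, up to logarithmic factors. Our controller attains this by evaluating each decision under its most favorable model, and by identifying the drift with a loss designed from data. We leave open the sharp logarithmic factors, an efficient solution of (4) in high dimension, and an implementation with one gradient step per sample.

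## Appendix

### A. Auxiliary facts

We use two guarantees of the exponentially weighted average of $M$ experts [22, Chs. 2–3]. For linear losses bounded in magnitude by $b$, its regret over at most $T$ rounds is at most $Cb\sqrt{T\log M}$. For losses $\varphi$ such that $e^{-\eta\varphi}$ is concave, its regret is at most $\eta^{-1}\log M$. A 1-strongly convex, $b$-Lipschitz function has this property with $\eta=b^{-2}$.

Next, let $X_t$ be adapted, and let $\mathbb E_t$ denote expectation given its past. Suppose that $|X_t|\le C_0$ and $\mathbb E_tX_t^2\le C_0\kappa_t$, with $\kappa_t$ predictable. Over a fixed range of times, with probability at least $1-\beta$,
$$\Big|\sum_t(X_t-\mathbb E_tX_t)\Big|\le\tfrac14\sum_t\kappa_t+4C_0\log(2/\beta). \tag{8}$$
Indeed, for $\theta=1/(4C_0)$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb E_te^{\pm\theta(X_t-\mathbb E_tX_t)}\le e^{\theta\kappa_t/4}$. Markov's inequality then yields (8).

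The proofs below intersect $O(\log T)$ events, in addition to the stated union bounds. Dividing $\beta$ among them changes only $\Lambda$.

### B. Analysis of the forecaster

**Proof of Lemma V.1.** Consider the radii $r=2^{-j}\in[1/T,1]$. Combine $r$-covers of $\mathcal F$ and $\mathcal B$ with an $r$-net of $\mathbb B_4$. This gives a set $\mathcal E_r$ of forecasting rules with values in $\mathbb B_6$. Every comparator $f(z_t)+B(z_t)v_t+b$ is followed within $3r$ by one of them, and
$$\log|\mathcal E_r|\le H(r):=H_{\mathcal F}(r)+H_{\mathcal B}(r)+n\log(9T).$$
The function $x\mapsto\min\{x,r\sqrt{Tx},rT\}$ is subadditive. Hence
$$\min\{H(r),r\sqrt{TH(r)},rT\}\le\bar\Gamma:=\Gamma(\mathcal F)+\Gamma(\mathcal B)+n\log(9T).$$
If $\bar\Gamma\ge T$, the forecast $\hat a_t=0$ suffices. Otherwise $H(1)=n\log(9T)\le T$. Let $r_1$ be the smallest radius with $H(r_1)\le Tr_1^2$, and let $r_2\le r_1$ be the smallest with $H(r_2)\le T$. Then
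$$H(r_1)\le\bar\Gamma,\qquad r\sqrt{TH(r)}\le\bar\Gamma\ \ \text{for }r_2\le r<r_1,\qquad Tr_2\le2\bar\Gamma. \tag{9}$$
The last bound holds because either $r_2<2/T$ or $H(r_2/2)>T$.

For $r_2\le r<r_1$, a *link at level $r$* is the projection of $\phi-\phi'$ onto $\mathbb B_{9r}$, where $\phi\in\mathcal E_r$ and $\phi'\in\mathcal E_{2r}$. There are at most $e^{2H(r)}$ such links. On the realized sequence, the projection does not alter the difference of two successive approximations of a comparator. By telescoping, each comparator is within $3r_2$ of one member of $\mathcal E_{r_1}$ plus one link per level.

For each $\phi\in\mathcal E_{r_1}$, an expert predicts $\phi$ plus a weighted average of the links at every level. Each level uses exponential weights, with the loss linearized by a subgradient at that expert's prediction. All predictions lie in $\mathbb B_{15}$, where $a\mapsto L(y_t-a)$ is 23-Lipschitz and 1-strongly convex.

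By convexity, the expert's regret against any fixed choice of links is at most $C\sum_rr\sqrt{TH(r)}$. We output the exponentially weighted average of the experts, which adds $23^2H(r_1)$. Approximating the comparator adds $CTr_2$. By (9), the total is at most $C\bar\Gamma\log T$. All weights depend only on earlier triples, so the output is continuous in $v_t$. ∎

### C. Proofs of lemmas and theorems

**Proof of Lemma IV.1.** The definition of $\omega_F$ gives $V_d\le2V_0-V_{-d}+\omega_F(d)$. Since $V_d(u)$ is jointly convex in $(u,d)$,
$$\mathbb E_P[V_{-d}]+V_d(u^\circ)\ge V_{-d}(\bar u)+V_d(u^\circ)\ge2V_0\big(\tfrac{\bar u+u^\circ}2\big).$$
Integrate the first inequality against $P$ and apply the second. ∎

**Proof of Lemma IV.2.** Convolve $F$ in $a$ with a smooth density supported in $\mathbb B_{1/(6T)}$. This preserves the hypotheses and changes $K^{-1}\omega_F-h_{F,\lambda}$ by at most $1/T$. It therefore suffices to prove the bound with $1/T$ in place of $2/T$, assuming that $\nabla F:=\nabla_aF$ is continuous. For $d\in\mathbb B_{20}$, write
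$$h_{u,a}(d):=F(u,a+d)-F(u,a)-\langle\nabla F(u,a),d\rangle\in[0,40].$$

Fix $\tau>0$. Let $S_\tau$ be the compact set of vectors
$$v=\nabla F(u,a)-\nabla F(u,a'),\qquad u\in\mathcal U,\quad a,a'\in\mathbb B_{40},\quad\langle v,a-a'\rangle\le\tau.$$
For such a vector, the gradient inequalities at $a$ and at $a'$ give
$$F(u,a'+d)\ge F(u,a)+\langle\nabla F(u,a),a'+d-a\rangle\ge F(u,a')+\langle\nabla F(u,a),d\rangle-\tau.$$
Thus $h_{u,a'}(d)\ge\langle v,d\rangle-\tau$. Exchanging $a$ and $a'$, we obtain
$$|\langle v,d\rangle|\le\tau+\max\{h_{u,a}(d),h_{u,a'}(d)\}. \tag{10}$$
Choose from $S_\tau$ a basis of its span with maximal volume. By Cramer's rule, every member of $S_\tau$ has coordinates in $[-1,1]$ in this basis. Let $I_\tau$ consist of the at most $2n$ pairs $(u,a)$, $(u,a')$ that generate the basis.

We claim that
$$h_i(d)\le\tau\ \text{ for all }i\in I_\tau\quad\Longrightarrow\quad\omega_F(d)\le8n^2\tau. \tag{11}$$
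Assume the hypothesis and put $d':=d/(2n)$. By (10) and the choice of the basis, $|\langle v,d'\rangle|\le\tau$ for all $v\in S_\tau$. Let $u\in\mathcal U$ and $a\pm d'\in\mathbb B_{40}$, and consider
$$\psi(\theta):=\langle\nabla F(u,a+\theta d')-\nabla F(u,a),\;\theta d'\rangle.$$
If $\psi(1)>\tau$, then $\psi(\theta)=\tau$ for some $\theta\in(0,1)$. The corresponding gradient difference lies in $S_\tau$ and has inner product $\tau/\theta>\tau$ with $d'$, which is impossible. Hence $h_{u,a}(d')\le\psi(1)\le\tau$, and likewise $h_{u,a}(-d')\le\tau$.

Every second difference with step $d'$ inside $\mathbb B_{40}$ is therefore at most $2\tau$. The second difference with step $d$ at $a\in\mathbb B_{20}$ is the sum of those with step $d'$ at the points $a+jd'$, $|j|<2n$, with weights $2n-|j|$. The weights total $4n^2$, which proves (11).

Let $I$ be the union of the sets $I_\tau$ over the levels $\tau=2^j/T$, $0\le j\le\lceil\log_2(40T)\rceil$. If it is empty, add an arbitrary pair. Then $16n^2|I|\le K$. Let $\lambda$ be uniform on the triples $(u,a,\nabla F(u,a))$ with $(u,a)\in I$. Given $d$, apply (11) at the smallest level $\tau\ge\max_{i\in I}h_i(d)$. This gives
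$$\omega_F(d)\le8n^2\Big(2\max_{i\in I}h_i(d)+1/T\Big)\le K\big(h_{F,\lambda}(d)+1/T\big).\qquad∎$$

**Proof of Theorem IV.1.** Clearly $\hat G\le G^{\rm or}$. For a model $(f,B)$, write
$$(f^\star-f)(z_t)+(B^\star-B)(z_t)u_t=b+e_t,\qquad\sum_{t\le N}e_t=0.$$
Then $\|b\|\le4$ and $\tilde r_t=w_t-\bar w+e_t$. It follows that $N(\hat G-G^{\rm or})(u,a)=S(u,a-\bar w)$, where
$$S(u,a):=\inf_{f,B}\sum_{t\le N}\Big[\ell(u,a+w_t+e_t)-\ell(u,a+w_t)+\langle w_t,e_t\rangle+\tfrac12\|e_t\|^2\Big].$$

Fix a deterministic point $(u,a)$ and a subgradient $\xi\in\partial_aG(u,a)$. Put
$$L_0(y):=\ell(u,a+y)-\langle\xi+\mathbb Ew,\,y\rangle+\tfrac12\|y\|^2.$$
Since the $e_t$ sum to zero,
$$S(u,a)=\inf_{f,B}\sum_t\big[L_0(w_t+e_t)-L_0(w_t)\big].$$
Moreover, $w_t+e_t=x_{t+1}-f(z_t)-B(z_t)u_t-b$.

For the purpose of the proof, run the forecaster of Lemma V.1 with loss $L_0$ on the triples $(z_t,u_t,x_{t+1})$. Its errors $d_t:=f^\star(z_t)+B^\star(z_t)u_t-\hat a_t$ are bounded and are determined before $w_t$. The lemma gives
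$$S(u,a)\ge\sum_tX_t-\Lambda\big(1+\Gamma(\mathcal F)+\Gamma(\mathcal B)\big),\qquad X_t:=L_0(w_t+d_t)-L_0(w_t).$$
We have $|X_t|\le C\|d_t\|$ and
$$\mathbb E_tX_t=G(u,a+d_t)-G(u,a)-\langle\xi,d_t\rangle+\tfrac12\|d_t\|^2\ge\tfrac12\|d_t\|^2.$$
By (8) with $\kappa_t=\|d_t\|^2$, we get $\sum_tX_t\ge-C\log(2/\beta)$ with probability at least $1-\beta$.

Take a union bound over a $(1/T)$-net of $\mathcal U\times\mathbb B_{61}$, which has at most $(CT)^{n+m}$ points. Since $S/N$ is 2-Lipschitz in each argument, this proves $G^{\rm or}-\hat G\le\epsilon$.

Finally, $G^{\rm or}(u,a)$ differs by a constant from $\frac1N\sum_t\ell(u,a-\bar w+w_t)$. For two points of the net, the variables $\ell(u,a+w_t)-\ell(u',a'+w_t)$ are i.i.d. and bounded by $\|u-u'\|+\|a-a'\|$. Hoeffding's inequality and a union bound over pairs give (3) for $G^{\rm or}$, with $\Lambda/N$ in place of $\epsilon$. Enlarging $\epsilon$ gives (3) for $\hat G$. Hoeffding's inequality in each coordinate bounds $\|\bar w-\mathbb Ew\|$. ∎

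**Proof of Theorem V.1.** Fix an epoch and condition on its first $N$ transitions. Assume that the conclusions of Theorem IV.1 hold.

*The designed loss controls $\omega_{\bar G}$.* Write $\Psi_{F,\lambda}:=K^{-1}\omega_F-h_{F,\lambda}$. By (3) and $\nu^2\le\epsilon$, for every $\lambda$ and $d\in\mathbb B_{20}$,
$$|\Psi_{\hat G,\lambda}(d)-\Psi_{\bar G,\lambda}(d)|\le2\epsilon+2\nu\|d\|\le\tfrac1{16}\|d\|^2+18\epsilon.$$
Lemma IV.2 applied to $\bar G$ shows that the value of (4) is at most $18\epsilon+2/T\le20\epsilon$. The chosen $\lambda$ therefore satisfies $\Psi_{\bar G,\lambda}(d)\le\frac18\|d\|^2+38\epsilon$. Let $w':=w-\bar w$ with a fresh $w\sim\mathbb Q$. Since $\|\mathbb Ew'\|\le\nu$,
$$\begin{aligned}\mathbb E[L(w'+d)-L(w')]&=h_{\bar G,\lambda}(d)+\langle\mathbb Ew',d\rangle+\tfrac12\|d\|^2\\&\ge K^{-1}\omega_{\bar G}(d)+\tfrac14\|d\|^2-40\epsilon.\end{aligned} \tag{12}$$

*The forecast errors are cheap.* For $t$ in the epoch, put
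$$w_t':=w_t-\bar w,\qquad d_t:=f^\star(z_t)+\bar w-\hat a_t\in\mathbb B_{20},\qquad X_t:=L(w_t'+d_t)-L(w_t').$$
Lemma V.1 with the comparator $f=f^\star$, $b=\bar w$ gives $\sum_tX_t\le\Lambda(1+\Gamma(\mathcal F))$. Also, $|X_t|\le C\|d_t\|$. Apply (8) with $\kappa_t=\|d_t\|^2$ and use (12). The quadratic terms cancel, leaving
$$\sum_t\omega_{\bar G}(d_t)\le K\Big(\sum_tX_t+40N\epsilon+C\log(2/\beta)\Big). \tag{13}$$
The right-hand side is at most $\Lambda(1+\Gamma(\mathcal F))$.

*The inputs are nearly optimal.* Apply Lemma IV.1 with $F=\bar G$, $A(u)=\hat a_t+B^\star(z_t)u$ and $P$ the point mass at $u_t$. The shift $\bar w$ cancels, so $V_{d_t}=J_t$. Hence
$$R_t\le\omega_{\bar G}(d_t)+2\delta_t,\qquad\delta_t:=V_0(u_t)-\min_{\mathcal U}V_0.$$
Let $u'$ minimize $V_0$. By (3) and (6),
$$\delta_t\le\epsilon+2\nu\|u_t-u'\|\le\epsilon+4\nu.$$
If $\mu>0$, we also have $\|u_t-u'\|^2\le2\delta_t/\mu$, which gives $\delta_t\le2\epsilon+8\nu^2/\mu$. Thus
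$$\sum_t\delta_t\le\Lambda\big(1+\Gamma(\mathcal F)+\min\{\sqrt N,1/\mu\}\big).$$
Add (13), sum over the $\lceil\log_2T\rceil$ epochs, and use $R_1\le4$. ∎

**Proof of Theorem V.2.** *Existence.* We have $\det\operatorname{Cov}(P)=\det\mathbb E_P[(1,u)(1,u)^\top]$. Hence $-\log\det\operatorname{Cov}(P)$ is convex and weakly lower semicontinuous in $P$. It is finite for some $P$, because $\mathcal U$ has nonempty interior.

Replace $\bar u_t$ in (7) by a variable $v\in\mathcal U$. The integrand depends continuously on $v$ in the uniform norm. The minimizers therefore form a nonempty, convex, compact set with a closed graph in $v$. The same is true of the set of their means, and Kakutani's theorem gives a fixed point.

*Gain error.* Let $\mathbb E_t$ condition on the history just before $u_t$ is drawn. Put $\Delta_t:=B^\star(z_t)-\hat B_t$ and $\zeta_t^2:=\mathbb E_t\|\Delta_t\tilde u_t\|^2$. For a predictable $B_t$ of norm at most one, consider
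$$Y_t:=\|x_{t+1}-B_t\tilde u_t\|^2-\|x_{t+1}-B^\star(z_t)\tilde u_t\|^2.$$
Conditionally, $\tilde u_t$ has mean zero and is independent of $x_{t+1}-B^\star(z_t)\tilde u_t$. Therefore
$$\mathbb E_tY_t=\mathbb E_t\|(B^\star(z_t)-B_t)\tilde u_t\|^2,\qquad|Y_t|\le40,\qquad\mathbb E_tY_t^2\le100\,\mathbb E_tY_t.$$
Apply (8), with $\kappa_t=\mathbb E_tY_t$, to $\hat B_t$ and to every member of the cover by a union bound. One member has $\mathbb E_tY_t\le4\rho^2$ at all times. The bounded squared loss is exp-concave, so $\hat B_t$ has regret at most $CH_{\mathcal B}(\rho)$ against that member. Since $T\rho^2\ge\max\{1,H_{\mathcal B}(\rho)\}$, we obtain
$$\sum_t\zeta_t^2\le\Lambda T\rho^2,\qquad\sum_t\zeta_t\le\Lambda T\rho,\qquad\sum_t\|\Delta_t\tilde u_t\|\le\Lambda T\rho. \tag{14}$$
The second bound follows from the first by Cauchy–Schwarz, and the third from the second by Azuma's inequality.

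*Drift error.* Treating $r\le\rho$ and $r>\rho$ separately in Definition III.1 gives $\Gamma(\mathcal B)\le T\rho$. Fix an epoch as in the previous proof, and put
$$d_t:=f^\star(z_t)+B^\star(z_t)\bar u_t+\bar w-\hat a_t(\bar u_t)\in\mathbb B_{20}.$$
Inequalities (12) and (13) hold unchanged. The forecaster's residual is $w_t'+d_t+\Delta_t\tilde u_t$, and that of the comparator $(f^\star,B^\star,\bar w)$ is $w_t'+\Delta_t\tilde u_t$. Since $L$ is $C$-Lipschitz on the relevant ball, Lemma V.1 and (14) give $\sum_tX_t\le\Lambda(T\rho+\Gamma(\mathcal F))$. By (13), the same bound holds for $\sum_t\omega_{\bar G}(d_t)$.

*Regret.* Let $\hat J$ be the integrand in (7), and let $u^\circ$ minimize $J_t$. Put
$$u':=\tfrac12(\bar u_t+u^\circ),\qquad\chi^2:=(u'-\bar u_t)^\top\operatorname{Cov}(P_t)^{-1}(u'-\bar u_t).$$
The derivative of (7) at $P_t$ in the direction of the point mass at $u'$ is nonnegative. This reads
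$$\mathbb E_{P_t}[\hat J]-\hat J(u')\le\rho(m-\chi^2).$$
Apply Lemma IV.1 with $F=\bar G$ and $A(u)=\hat a_t(\bar u_t)+\hat B_t(u-\bar u_t)$. Here
$$|J_t(u)-V_{d_t}(u)|\le\|\Delta_t(u-\bar u_t)\|,\qquad\|\Delta_t(u^\circ-\bar u_t)\|\le2\zeta_t\chi.$$
Using (3) to pass from $V_0$ to $\hat J$, we find
$$\begin{aligned}\mathbb E_tR_t&\le\omega_{\bar G}(d_t)+2(\epsilon+4\nu)+2\rho(m-\chi^2)+\zeta_t+2\zeta_t\chi\\&\le\omega_{\bar G}(d_t)+2\epsilon+8\nu+2\rho m+\zeta_t+\zeta_t^2/(2\rho).\end{aligned}$$
Sum over times and epochs, using (14) and $\sqrt T\le T\rho$. By Azuma's inequality, replacing $\mathbb E_tR_t$ by $R_t$ costs at most $\Lambda\sqrt T$. For $q$ gain parameters, take $\rho=\min\{1,\sqrt{q\log(5T)/T}\}$. ∎

### D. Proofs of the performance limits

Let $\mathbb Q_\sigma$ have density $\sigma^{-1}\cos^2(\pi x/(2\sigma))$ on $[-\sigma,\sigma]$. Compare it with its translate by $\Delta$. The total variation distance is at most $|\Delta|/\sigma$. The squared Hellinger distance is at most $C\Delta^2/\sigma^2$, since the square root of the density has a derivative of $L^2$ norm $\pi/(2\sigma)$.

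**Proof of Theorem VI.1.** (a) Fix $f^\star$ and keep the signal constant. Let $\mathbb Q^\pm$ give the points $(-1,-\frac34,\frac34,1)$ the probabilities
$$\tfrac14(1,1,1,1)\pm\gamma(3,-4,4,-3),\qquad\gamma=c/\sqrt T.$$
Both distributions have mean zero. Their Kullback–Leibler divergence is $O(\gamma^2)$, so for small $c$ the two trajectories are within total variation $1/2$.

On $|u|\le1/4$ we have $J_t(u)-J_t(0)=\frac\mu2u^2\pm2\gamma u$. By convexity, an input with $\pm u\ge0$ has regret at least
$$\max_{0\le y\le1/4}\big(2\gamma y-\tfrac\mu2y^2\big)\ge\min\{\gamma/4,\,2\gamma^2/\mu\}.$$
If the sign is chosen uniformly, this happens at each time with probability at least $1/4$. Summing over $t$ proves (a).

(b) We may assume that $\Gamma:=\Gamma(\mathcal F)\ge4$. Choose $r$ so that the minimum in Definition III.1 at radius $2r$ is at least $\Gamma/2$. Then $1/T\le r\le1/2$. Let $[x]$ denote $x$ rounded toward zero to a multiple of $T^{-3}$.

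*A deep tree exists.* A *tree* for $\mathcal V\subseteq\mathcal F$ is a complete binary tree with the following labels. Each internal node carries a signal $z$, and its two outgoing edges carry values at least $r$ apart. For each root-to-leaf path, some $f\in\mathcal V$ has $[f(z)]$ equal to the edge value at every node of the path. Let $\dim\mathcal V$ be the supremum of the depths of such trees, with $\dim\emptyset=-1$.

Suppose that $\dim\mathcal F$ is finite. Consider a predictor that keeps a set $\mathcal V$, initially $\mathcal F$. At $z_t$, it outputs a grid value $\alpha\in[-1/2,1/2]$ that maximizes the dimension of $\mathcal V_\alpha:=\{f\in\mathcal V:[f(z_t)]=\alpha\}$. A *correction* $(t,\alpha')$ makes it output $\alpha'$ at time $t$ and replace $\mathcal V$ by $\mathcal V_{\alpha'}$.

Given $f$ and a signal sequence, correct with $\alpha'=[f(z_t)]$ whenever $|\alpha'-\alpha|\ge r$. Each correction lowers $\dim\mathcal V$. Otherwise, trees for $\mathcal V_\alpha$ and $\mathcal V_{\alpha'}$ would join into a tree for $\mathcal V$ deeper than $\dim\mathcal V$. Since $f$ stays in $\mathcal V$, there are at most $\dim\mathcal F$ corrections.

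The predictors indexed by such lists of corrections form a $2r$-cover. Hence $H_{\mathcal F}(2r)\le5\dim\mathcal F\cdot\log T$. Whether or not the dimension is finite, there is therefore a tree of depth $D:=\min\{\dim\mathcal F,T\}\ge1$, and
$$\min\{D,\,r\sqrt{TD}\}\ge c\,\Gamma/\log T. \tag{15}$$

*The instance.* Put $M:=\lfloor T/D\rfloor$, $\sigma:=\frac14\min\{1,r\sqrt M\}$ and $\mathbb Q:=\mathbb Q_\sigma$. Draw a uniformly random path, and let $f^\star$ realize it. Present each of its signals for $M$ consecutive steps, and ignore any remaining steps.

Since $\sigma\ge1/(4T)$, replacing $f^\star$ by $[f^\star]$ changes the law of the trajectory by at most $4/T$ in total variation. It changes the expected regret by at most $C$. We make this replacement. At the start of each block, the two edge values are then equally likely given the past. Let $\Delta\ge r$ be their distance.

*The cost of a block.* Put $g(a):=\mathbb E|a+w|$. Then $g'$ is odd, $g'(\sigma/4)>1/4$, and $g''\ge1/\sigma\ge4$ on $[-\sigma/2,\sigma/2]$. For a drift value $\alpha\in[-1/2,1/2]$, the optimal input $u(\alpha)$ is therefore interior. It satisfies
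$$\mu u(\alpha)+g'(\alpha+u(\alpha))=0,\qquad|\alpha+u(\alpha)|\le\sigma/4.$$
Implicit differentiation gives $u'(\alpha)=-g''/(\mu+g'')\le-1/2$, so the two optimal inputs are at least $\Delta/2$ apart. An input at distance $y$ from an optimal one has regret at least $\min\{y^2/(2\sigma),y/8\}$. Hence the two possible regrets of any input add up to at least $c\min\{\Delta^2/\sigma,\Delta\}$.

By the Hellinger bound, the two branches are within total variation $1/2$ for the first $\lceil c\sigma^2/\Delta^2\rceil\le M$ decisions of the block. The expected regret of the block is thus at least $c\sigma$. Over all blocks it is at least $cD\sigma$, and (15) completes the proof. ∎

**Proof of Proposition VI.1.** Let $\mathcal F$ consist of the functions on $\{0,\dots,p\}$ with $f(0)=0$ and $|f|\le1$. Take $f^\star=0$, and let $w_t$ equal $0$, $1$, $-1$ with probabilities $\frac34$, $\frac18$, $\frac18$. At multiples of four, let $z_t$ cycle through $1,\dots,p$. At all other times let $z_t=0$. Then $R_t\ge\frac34|u_t|$.

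The worst-case value of $\mathbb E|x|$ is its empirical mean plus the radius. The controller therefore minimizes
$$\tfrac12u^2+\hat g\big(\hat f(z_t)+u\big),$$
where $\hat f$ is the least-squares fit and $\hat g(a)$ is the average of $|a+r|$ over its residuals $r$.

At least three quarters of the past signals are zero, and their residuals equal the disturbances. Except with probability $Ce^{-ct}$, at least $55\%$ of all residuals therefore vanish. In that case $\hat g$ has slope at least $0.1$ on $(0,\infty)$ and at most $-0.1$ on $(-\infty,0)$. This forces $|u_t|\ge\min\{|\hat f(z_t)|,0.1\}$.

After $j\ge1$ visits to a point $z\neq0$, the value $\hat f(z)$ is an average of $j$ disturbances. The Paley–Zygmund inequality gives $\mathbb E\min\{|\hat f(z)|,0.1\}\ge c/\sqrt j$. Summing over $1\le j<\lfloor T/(4p)\rfloor$ and over the $p$ points gives $c\sqrt{pT}$. The exceptional probabilities have a bounded sum. ∎

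**Proof of Proposition VI.2.** Take $\mathbb Q=\mathbb Q_{1/2}$ and independent uniform signs. In case (b) we have $|ux|\le1$, so the loss equals $1-ux$. In both cases $J_t(u)$ is a constant plus $\pm\rho u$, and an input that is zero or has the wrong sign has regret at least $\rho$.

Flip the sign at one point. This changes the conditional law of the observation at no more than $2T/q$ steps. At each of them the Hellinger affinity is at least $1-C\rho^2$, whatever the input. The affinity of the two trajectories is thus at least $(1-C\rho^2)^{2T/q}$, so their total variation distance is at most $1/2$ for small $c_0$. Hence $\mathbb ER_t\ge\rho/4$ at every time. ∎
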